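# A Short Convergence Proof for the Partially Projective Split Feasibility Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bejenaru and Postolache proposed a three-step algorithm for consistent split feasibility problems in real Hilbert spaces and stated that it converges weakly to a solution. We derive this convergence from one projection inequality and the weak compactness of balls, assuming that the parameter of the first step is bounded away from 0 and 1. The original proof uses this assumption without stating it, and a one-dimensional example shows that the statement is false without it. Our argument does not use the nonexpansiveness of the iteration operator, a description of its fixed points, the demiclosedness principle or Schu's lemma. As a complement, we show that the assumption can be dropped when the image of the first set meets the interior of the second, or when the adjoint operator does not attain its norm.

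**Keywords:** split feasibility problem; three-step iteration; metric projection; weak convergence

**MSC:** 47J25; 47H10; 90C25

## 1. Introduction

The split feasibility problem, which goes back to Censor and Elfving [1], asks for a point of a convex set $C$ that a linear operator $A$ sends into a convex set $Q$. The standard method for it is Byrne's CQ algorithm [2]. Its interpretation as a fixed point iteration has led to many variants. Feng et al. [3] adapted the three-step scheme of Thakur et al. [4], and Bejenaru and Postolache [5] modified the result so that it projects onto $C$ only once per iteration.

The main result of [5], Theorem 4, is the weak convergence of this *partially projective* algorithm. Its proof identifies the fixed points of an auxiliary operator, shows that the operator is nonexpansive, and estimates the three steps in turn. It then invokes Schu's lemma [6], the demiclosedness principle and Opial's property [7]. Schu's lemma requires the first-step parameters $\gamma_n$ to be bounded away from 0 and 1, whereas the theorem allows arbitrary parameters in $(0,1)$. In that generality the theorem is false (Example 1). We prove it with the omitted hypothesis restored and with no further restriction.

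Two other proofs can be assembled from earlier work. One uses the calculus of Landweber operators, which transfers strong quasi-nonexpansiveness and demiclosedness from the projection onto $Q$ to the iteration operator; see Wang and Xu [8], Cegielski [9], and Cegielski, Reich and Zalas [10]. The other, which is closest to ours, follows López et al. [11]. It combines a descent estimate with the weak lower semicontinuity of $x\mapsto d(Ax,Q)^2$ and a convergence theorem for Fejér monotone sequences.

The proof below needs neither the operator calculus nor the semicontinuity argument. A single projection inequality gives the descent estimate and shows that weak cluster points satisfy both constraints. The second and third steps of the algorithm require no computation, since they cannot leave a ball centered at a solution.

The individual steps are classical. Estimate (6) is of the kind used in [8–11], and the uniqueness of the cluster point is Opial's argument in its inner product form (see [12], Lemma 2.47, or [13], Section 5). The simplification lies in showing that nothing else is needed. The complete proof consists of Lemmas 1 and 2 and Theorem 1. The remaining results are complements.

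## 2. Preliminaries

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are closed convex sets, and $A\colon H_1\to H_2$ is a nonzero bounded linear operator. As in [5], we assume that the solution set

$$\Omega=\{x\in C: Ax\in Q\}$$

is nonempty. We write $P_K$ for the metric projection onto a nonempty closed convex set $K$, and $\rightharpoonup$ for weak convergence. A weak cluster point of a sequence is the weak limit of one of its subsequences.

The main proof uses two textbook facts about Hilbert spaces [12]. First, $\langle y-P_Ky,\,k-P_Ky\rangle\le 0$ for all $k\in K$. Second, every bounded sequence has a weak cluster point, and hence converges weakly if it has only one.

**Lemma 1.** *Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. For all $y\in H$ and $k\in K$,*

$$\|y-P_Ky\|^2\le\langle y-P_Ky,\;y-k\rangle. \tag{1}$$

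*Consequently:*

(i) $\|P_Ky-k\|\le\|y-k\|$;

(ii) *if $k_n\in K$ and $k_n\rightharpoonup y$, then $y\in K$.*

**Proof.** Inequality (1) is a rearrangement of the first fact above. With $e=y-P_Ky$, it gives

$$\|P_Ky-k\|^2=\|y-k\|^2-2\langle e,y-k\rangle+\|e\|^2\le\|y-k\|^2,$$

which is (i). For (ii), take $k=k_n$ in (1). The right side tends to $0$, so $y=P_Ky$. $\square$

## 3. Main Results

Put

$$\mu=\|A\|^{-2},\qquad r(x)=Ax-P_QAx,\qquad Sx=x-2\mu A^*r(x). \tag{2}$$

**Algorithm 1** ([5], Algorithm 3)**.** Given $x_0\in C$ and parameters $\alpha_n,\beta_n,\gamma_n\in[0,1]$, let

$$\begin{aligned}
u_n&=(1-\gamma_n)x_n+\gamma_nSx_n,\\
v_n&=(1-\beta_n)u_n+\beta_nSu_n,\\
x_{n+1}&=P_C\big[(1-\alpha_n)Su_n+\alpha_nSv_n\big].
\end{aligned} \tag{3}$$

The hypothesis under which Schu's lemma is applied in the proof of Lemma 9 of [5] is

$$\inf_n\gamma_n(1-\gamma_n)>0. \tag{4}$$

**Remark 1.** In [5], $S$ is introduced as $I-B^*(I-P_Q)B$, where $B=\sqrt2A/\|A\|$, and is then evaluated as (2) in the proof of Lemma 6. The two expressions agree if $Q$ is a cone or $\|A\|=\sqrt2$, but not in general, and (2) is the one that solves the stated problem. For instance, if $C=H_1=H_2=\mathbb R$, $A=I$ and $Q=\{1\}$, the first expression fixes $1/\sqrt2\notin\Omega$. Since $\|B\|^2=2$, the first expression is (2) with $B$ in place of $A$. Our results therefore cover it too, with $C\cap B^{-1}Q$, assumed nonempty, in place of $\Omega$.

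**Lemma 2.** *For every $p\in\Omega$, the iterates of Algorithm 1 satisfy*

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-4\mu\gamma_n(1-\gamma_n)\|r(x_n)\|^2. \tag{5}$$

**Proof.** Let $x\in H_1$, $t\in[0,1]$ and $r=r(x)$. Since $Ap\in Q$, inequality (1) gives $\langle r,Ax-Ap\rangle\ge\|r\|^2$. Also, $\mu\|A^*r\|^2\le\|r\|^2$. Hence

$$\begin{aligned}
\|(1-t)x+tSx-p\|^2&=\|x-p\|^2-4t\mu\langle r,Ax-Ap\rangle+4t^2\mu^2\|A^*r\|^2\\
&\le\|x-p\|^2-4\mu t(1-t)\|r\|^2.
\end{aligned} \tag{6}$$

The case $t=1$ shows that $S$ maps every closed ball centered at $p$ into itself. So does $P_C$, by Lemma 1(i). Since $x_{n+1}$ is obtained from $u_n$ by applying $S$ and $P_C$ and taking convex combinations, $\|x_{n+1}-p\|\le\|u_n-p\|$. Now apply (6) with $x=x_n$ and $t=\gamma_n$. $\square$

**Theorem 1.** *If (4) holds, then the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point of $\Omega$.*

**Proof.** By (5), $\|x_n-p\|$ converges for every $p\in\Omega$, so $\{x_n\}$ is bounded. By (4) and (5), $r(x_n)\to0$.

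If $x_{n_k}\rightharpoonup x$, then $P_QAx_{n_k}=Ax_{n_k}-r(x_{n_k})\rightharpoonup Ax$. Lemma 1(ii), applied to $C$ and to $Q$, gives $x\in\Omega$. Therefore, for any two weak cluster points $x$ and $y$, the sequence

$$2\langle x_n,x-y\rangle=\|x_n-y\|^2-\|x_n-x\|^2+\|x\|^2-\|y\|^2$$

converges. Taking its limit along the two subsequences yields $\langle x,x-y\rangle=\langle y,x-y\rangle$, that is, $x=y$. Thus $\{x_n\}$ has exactly one weak cluster point, and this point lies in $\Omega$. $\square$

The strong convergence criteria of [5] (Theorems 5 and 6) follow from the same estimates. The first is a standard property of Fejér monotone sequences [12]. For the second, recall that a map $T\colon C\to C$ with fixed point set $F(T)\neq\emptyset$ satisfies *Condition (A)* of Senter and Dotson [14] if $\|x-Tx\|\ge f(d(x,F(T)))$ on $C$, for some nondecreasing $f$ with $f(0)=0$ and $f>0$ on $(0,\infty)$.

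**Theorem 2.** *Let $\{x_n\}$ be generated by Algorithm 1.*

(i) *It converges in norm to a point of $\Omega$ if and only if $\liminf_n d(x_n,\Omega)=0$.*

(ii) *It does so if (4) holds and $T=P_CS$ satisfies Condition (A) on $C$.*

**Proof.** (i) By (5), $\|x_j-x_k\|\le2d(x_n,\Omega)$ for $j,k\ge n$. If the lower limit is zero, then $\{x_n\}$ is a Cauchy sequence, and its limit lies in the closed set $\Omega$. The converse is clear.

(ii) Clearly $\Omega\subset F(T)$. Conversely, let $x=P_CSx$ and $p\in\Omega$. The projection inequalities for $C$ and $Q$ give

$$0\ge\langle Sx-x,\,p-x\rangle=2\mu\langle r(x),Ax-Ap\rangle\ge2\mu\|r(x)\|^2,$$

so $x\in\Omega$. Hence, by Lemma 1(i),

$$f(d(x_n,\Omega))\le\|x_n-P_CSx_n\|\le\|x_n-Sx_n\|=2\mu\|A^*r(x_n)\|\to0.$$

Thus $d(x_n,\Omega)\to0$, and (i) applies. $\square$

## 4. The Role of the Parameters

We first show that Theorem 4 of [5] fails as printed, for either expression of $S$.

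**Example 1.** Let $C=H_1=H_2=\mathbb R$, $A=I$ and $Q=\{0\}$. Then $\Omega=\{0\}$, $S=-I$, and (3) becomes

$$x_{n+1}=-(1-2\alpha_n\beta_n)(1-2\gamma_n)\,x_n.$$

Take $x_0=1$ and $\alpha_n=\beta_n=2^{-n-4}$. If $\gamma_n=2^{-n-4}$, then

$$(-1)^nx_n\ge1-2\sum_k\alpha_k\beta_k-2\sum_k\gamma_k\ge\tfrac12,$$

so $\{x_n\}$ diverges. If $\gamma_n=1-2^{-n-4}$, the same estimate shows that $\{x_n\}$ decreases to a limit of at least $\frac12$, which is not a solution. Thus neither the bound away from $0$ nor the bound away from $1$ can simply be deleted from (4).

For many problems, however, (4) can be weakened or removed. The series in (a) below is the classical one of Groetsch [15], and condition (b) is used in [16] to obtain linear convergence of CQ algorithms.

**Theorem 3.** *Let $\alpha_n,\beta_n,\gamma_n\in[0,1]$. The sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point of $\Omega$ in each of the following cases:*

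(a) *$H_1$ is finite-dimensional and $\sum_n\gamma_n(1-\gamma_n)=\infty$;*

(b) *$A(C)$ meets the interior of $Q$;*

(c) *$\|A^*w\|<\|A\|\,\|w\|$ for every nonzero $w\in H_2$.*

**Proof.** (a) By (5), $\sum_n\gamma_n(1-\gamma_n)\|r(x_n)\|^2<\infty$, so $r(x_n)\to0$ along a subsequence. A further subsequence of $\{x_n\}$ converges in norm. Its limit lies in $\Omega$, and Theorem 2(i) applies.

For (b) and (c), it suffices to prove that $r(x_n)\rightharpoonup0$, because the second paragraph of the proof of Theorem 1 uses nothing more about $r(x_n)$. Fix $p\in\Omega$, choosing $Ap\in\operatorname{int}Q$ in case (b), and put $\delta(x)=\|x-p\|^2-\|Sx-p\|^2$. The equality in (6), with $t=1$ and $r=r(x)$, reads

$$\frac{\delta(x)}{4\mu}=\big(\|r\|^2-\mu\|A^*r\|^2\big)+\langle r,\,P_QAx-Ap\rangle. \tag{7}$$

Both terms on the right are nonnegative.

We claim that $\delta(x_n)\to0$. Let $\varepsilon_n=\|x_n-p\|^2-\|x_{n+1}-p\|^2$, which tends to $0$ by (5). Applying the convexity of $\|\cdot\|^2$ to the three lines of (3), together with Lemma 1(i), gives

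$$\gamma_n\delta(x_n)+(1-\alpha_n+\alpha_n\beta_n)\delta(u_n)+\alpha_n\delta(v_n)\le\varepsilon_n.$$

Since $1-\alpha_n+\alpha_n\beta_n\ge\max\{\beta_n,1-\alpha_n\}$, each of the numbers

$$\gamma_n\delta(x_n),\qquad\beta_n\delta(u_n),\qquad\min\{\delta(u_n),\delta(v_n)\}$$

is at most $\varepsilon_n$. The points $x_n,u_n,v_n$ lie in a fixed ball. Because $P_Q$ is Lipschitz, $\delta$ and $I-S$ are bounded and Lipschitz on this ball. Hence there is a constant $M$ such that

$$|\delta(u_n)-\delta(v_n)|\le M\beta_n,\qquad|\delta(x_n)-\delta(u_n)|\le M\gamma_n.$$

It follows that $\delta(u_n)\le\varepsilon_n+M\beta_n$ and $\delta(x_n)\le\delta(u_n)+M\gamma_n$. Multiplying these inequalities by $\delta(u_n)$ and $\delta(x_n)$, respectively, we obtain

$$\delta(u_n)^2\le\varepsilon_n\delta(u_n)+M\varepsilon_n\to0,\qquad\delta(x_n)^2\le\delta(u_n)\delta(x_n)+M\varepsilon_n\to0.$$

This proves the claim.

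In case (b), $Q$ contains a closed ball of some radius $\eta>0$ centered at $Ap$. For $r\ne0$, testing the projection inequality at $Ap+\eta r/\|r\|$ shows that the second term of (7) is at least $\eta\|r\|$. Hence $r(x_n)\to0$.

In case (c), the quadratic form $w\mapsto\|w\|^2-\mu\|A^*w\|^2$ is nonnegative and continuous, hence convex and weakly lower semicontinuous. By (7), it vanishes at every weak cluster point of the bounded sequence $\{r(x_n)\}$. By (c), every such point is $0$, so $r(x_n)\rightharpoonup0$. $\square$

In the numerical example of [5], $C$ and $Q$ are unit balls centered at the origin. Case (b) applies, so the algorithm converges there for every choice of parameters.

## 5. Conclusions

For a consistent problem, under the hypothesis (4) on which the original proof relies, the weak convergence of the partially projective algorithm follows from the projection inequality (1), the invariance of balls centered at solutions, and weak compactness. The statement with unrestricted parameters is false in general, but true in cases (b) and (c) of Theorem 3. We have not determined whether the condition $\sum_n\gamma_n(1-\gamma_n)=\infty$ alone suffices in infinite dimensions.
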